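# A Short Proof of Consistency for a Recursive Mixture Density Estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sancetta (2013) fits a mixture of densities by greedy approximation of the empirical characteristic function. His main theorem asserts an almost sure rate, a parametric rate in probability, and almost everywhere convergence of the estimated density. Here both rates are derived from one variance identity, applied once to the algorithm and once to the data. The proof needs no covering condition and gives sharper bounds. The third assertion is shown to be false as stated. It is proved under an equicontinuity condition, which holds for Gaussian location mixtures and Gaussian scale mixtures with unbounded parameter sets.

**Key Words:** Empirical Characteristic Function, Greedy Algorithm, Maximum Mean Discrepancy, Mixture Model, Supermartingale.

## 1 Introduction

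Greedy algorithms build a mixture one component at a time (e.g., Li and Barron, 2000). Sancetta (2013) runs such an algorithm on characteristic functions, which are bounded whatever the parameter set. His consistency proof discretizes the mixing law and solves a recursion for the excess squared error. It then controls the sampling error by U-statistics, a concentration inequality, a covering argument and a rate theorem for M-estimators.

This paper replaces those steps by a single observation: a random characteristic function has variance at most one in the relevant norm. Applied to a component drawn from the mixing law, this bounds the cost of one greedy step. Applied to a new observation, it bounds the growth of the sampling error. An induction handles the first bound and a non-negative supermartingale handles the second.

Several ingredients come from earlier work. Comparing the best component with a random one is the argument of Jones (1992) and Barron (1993). The closest approximation result is Theorem 2.4 of Barron et al. (2008), which has an unsquared bound for an algorithm that also optimizes the coefficient of the new term. The induction below is theirs, adapted to equal weights and written for the unnormalized residual, as in Lacoste-Julien et al. (2015, Appendix G). Related bounds for equal weights are in Teymur et al. (2021) and Pronzato (2021). Using the triangle inequality in place of a uniform law of large numbers is standard in minimum distance estimation (e.g., Briol et al., 2019, Chérief-Abdellatif and Alquier, 2022). The supermartingale is a classical device for strong laws (e.g., Robbins and Siegmund, 1971).

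One part of the original theorem cannot be proved, because it is false. Its hypotheses allow the estimated density to vanish, for every sample, on a fixed set of probability at least one half. A counterexample and a corrected statement are therefore included.

Section 2 states the results, and Section 3 discusses them and gives applications. Section 4 contains the proofs. The whole proof of the two rates is in Sections 4.1 and 4.2.

### 1.1 Statement of the Problem

The observations $X_1,X_2,\dots$ are independent, take values in $\mathbb R^K$, and have common density

$$p(x)=\int_\Theta \kappa_\theta(x)\,dP(\theta).$$

The densities $\kappa_\theta(x)$ are known and jointly measurable, and the law $P$ is unknown. Put $e_x(t)=\exp\{i\langle t,x\rangle\}$ and, for any law $G$ on $\Theta$,

$$f_\theta=\int e_x\,\kappa_\theta(x)\,dx,\qquad f_G=\int_\Theta f_\theta\,dG(\theta),\qquad f_n=\frac1n\sum_{k=1}^n e_{X_k}.$$

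In particular, $\mathbb E e_{X_k}=f_P$.

Let $\mathcal F$ be the real linear span of all characteristic functions, that is, the space of Fourier transforms of finite signed measures. Given an operator $Wg(s)=\int W(s,t)g(t)\,dt$, define on $\mathcal F$

$$\langle f,g\rangle_W=\operatorname{Re}\int f(s)\,\overline{Wg(s)}\,ds,\qquad |f|_W^2=\langle f,f\rangle_W .$$

Taking the real part does not change the norm. The aim is to find a finite mixture whose characteristic function is close to $f_P$ in this norm.

## 2 The Algorithm and Its Consistency

Starting from $F_0=0$, the algorithm computes, for $j=1,\dots,J$,

$$\hat\theta(j)\in\arg\min_{\theta\in\Theta}\left|f_n-\frac{j-1}{j}F_{j-1}-\frac1j f_\theta\right|_W^2,\qquad F_j=\frac{j-1}{j}F_{j-1}+\frac1j f_{\hat\theta(j)}. \tag{1}$$

The output $F_J$ is the characteristic function of $\hat p_{n,J}=J^{-1}\sum_{j\le J}\kappa_{\hat\theta(j)}$. The hypotheses of Sancetta (2013) are the following.

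**Condition 1** *For some $V<\infty$ and every $\epsilon>0$, the class $\{f_\theta:\theta\in\Theta\}$ has a $\sqrt\epsilon$-net under $|\cdot|_W$ of cardinality $N(\epsilon)=O(\epsilon^{-V})$.*

**Condition 2** *$W$ is strictly positive definite, so that $\langle\cdot,\cdot\rangle_W$ is an inner product on $\mathcal F$, and $\iint|W(s,t)|\,ds\,dt\le1$.*

Under these conditions, his Theorem 2 makes three assertions:

- **(A)** $|f_P-F_J|_W^2=O_{a.s.}\big(\sqrt{\ln n/n}+\ln J/J\big)$.
- **(B)** $|f_P-F_J|_W^2=O_p(1/n)$ if $J/\ln J\ge cn$ for some $c>0$.
- **(C)** Almost surely, $\hat p_{n,J}(x)\to p(x)$ for almost every $x$.

The first result here is a deterministic bound.

**Theorem 1** *Under Condition 2, for every sample, every $J\ge1$ and every law $G$ on $\Theta$,*

$$|f_n-F_J|_W\le|f_n-f_G|_W+\frac1{\sqrt J}.$$

It leads to stronger forms of (A) and (B).

**Theorem 2** *Under Condition 2, there is an almost surely finite random variable $Z$ such that, for all $n,J\ge1$,*

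$$|f_P-F_J|_W^2\le \frac{8Z\ln^2(n+1)}{n}+\frac2J,\qquad\quad \mathbb E|f_P-F_J|_W^2\le\frac8n+\frac2J .$$

*In particular, (A) and (B) hold.*

Call $x$ an *equicontinuity point* if

$$\omega_x(\rho):=\sup_{\theta\in\Theta}\ \sup_{|y-x|\le\rho}|\kappa_\theta(y)-\kappa_\theta(x)|\to0\quad\text{as }\rho\to0 .$$

**Theorem 3** *Under Condition 2, the following holds almost surely. As $n,J\to\infty$, the law with density $\hat p_{n,J}$ converges weakly to the law of $X_1$, and $\hat p_{n,J}(x)\to p(x)$ at every equicontinuity point. Hence (C) holds if almost every point is an equicontinuity point.*

Conditions 1 and 2 alone do not imply (C).

**Theorem 4** *Let $K=1$ and let $W$ be any operator satisfying Condition 2. There are a model and a set $U\subset[0,1]$ of Lebesgue measure at most $1/2$ such that:*

1. *$\Theta$ is compact, Condition 1 holds, and every minimum in (1) is attained;*
2. *$p$ is the uniform density on $[0,1]$;*
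3. *$\hat p_{n,J}=0$ outside $U$ for all $n$ and $J$, all samples from $[0,1]$, and all choices of minimizers.*

## 3 Discussion

### 3.1 Remarks on Conditions

Theorems 1–3 do not use Condition 1. It is stated here as a net condition, which is how Sancetta (2013) explains and uses it. His displayed formula places an infimum before a supremum. The end of Section 4.4 shows that (C) also fails if that formula is read literally.

Condition 2 gives $\int|Wg|\le\sup|g|$. Hence every characteristic function satisfies $|f|_W\le1$, and Fubini's theorem lets expectations and mixtures pass through $\langle\cdot,g\rangle_W$. The same is true for diagonal kernels $W(s,t)=w(t)\delta(s-t)$ with $w>0$ and $\int w\le1$, and all the proofs apply to them.

Exact minimizers are not needed for Theorems 1–3. If step $j$ of (1) is solved to within $\eta/j^2$, the constant $1$ in (3) below becomes $1+\eta$. The only effect is to replace $1/J$ by $(1+\eta)/J$. If the minimizers are not selected measurably, the expectation in Theorem 2 is an outer expectation.

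### 3.2 Remarks on Results

Theorem 2 lowers the sampling term in (A) from $\sqrt{\ln n/n}$ to $\ln^2n/n$ and removes the factor $\ln J$. It also gives (B) as soon as $J\ge cn$.

I know of no published proof of (A) and (B) other than the original. One could be assembled from later work, by adapting one of the greedy theorems cited in Section 1 and adding the mean and deviation bounds of Chérief-Abdellatif and Alquier (2022). That route needs a bounded differences inequality and the Borel–Cantelli lemma, and in return gives $\ln n$ in place of $\ln^2 n$. The present proof needs neither, because the identity that controls the algorithm also supplies both stochastic bounds. Its only limit theorem is the fact that a non-negative supermartingale is almost surely bounded.

The original proof of (C) infers almost everywhere convergence of densities from convergence under $|\cdot|_W$. This norm only yields weak convergence (see Simon-Gabriel et al., 2023, for general results). The use of equicontinuity to pass from weak convergence to densities follows Boos (1985) and Sweeting (1986). Both steps are proved directly in Section 4.3.

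### 3.3 Applications

The rates and the weak convergence place no restriction on the components. They therefore cover the scale, copula and location models of Sancetta (2013, Section 3.3), with no entropy calculation and no moment condition on $W$. No claim about pointwise convergence is made here for the copula model. For the other two models, (C) is recovered.

**Corollary 1** *Let $\kappa_\theta$ be the $N(\theta,1)$ density with $\theta\in\mathbb R$, or the $N(0,\theta\Sigma)$ density with $\theta>0$ and $\Sigma$ positive definite. Under Condition 2, (A), (B) and (C) all hold, the last as $n,J\to\infty$.*

## 4 Proofs

Let $Y$ be a random characteristic function with mean $m$, and let $u\in\mathcal F$. Expanding the squares and using $|Y|_W\le1$ gives

$$\mathbb E|u-Y|_W^2=|u-m|_W^2+\mathbb E|Y|_W^2-|m|_W^2\le|u-m|_W^2+1. \tag{2}$$

### 4.1 Proof of Theorem 1

Put $d=|f_n-f_G|_W$, $r_j=j|f_n-F_j|_W$ and $z_j=jf_n-(j-1)F_{j-1}$. By (1), $r_j=\min_\theta|z_j-f_\theta|_W$. Also,

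$$z_j-f_G=(j-1)(f_n-F_{j-1})+(f_n-f_G).$$

A minimum is at most an average, so (2) with $Y=f_\theta$ and $\theta\sim G$ gives

$$r_j^2\le|z_j-f_G|_W^2+1\le(r_{j-1}+d)^2+1. \tag{3}$$

Since $r_0=0$ and $(jd+\sqrt{j-1})^2+1\le(jd+\sqrt j)^2$, induction gives $r_j\le jd+\sqrt j$. Take $j=J$ and divide by $J$. ■

### 4.2 Proof of Theorem 2

Put $D_n=n^2|f_n-f_P|_W^2$ and $D_0=0$. The triangle inequality and Theorem 1 with $G=P$ give

$$|f_P-F_J|_W^2\le\left(2|f_n-f_P|_W+\frac1{\sqrt J}\right)^2\le\frac{8D_n}{n^2}+\frac2J. \tag{4}$$

Condition on $X_1,\dots,X_{n-1}$ and apply (2) with $Y=e_{X_n}$ and $u=nf_P-\sum_{k<n}e_{X_k}$:

$$\mathbb E[D_n\mid X_1,\dots,X_{n-1}]\le D_{n-1}+1. \tag{5}$$

Hence $\mathbb ED_n\le n$. With (4), this proves the bound in mean, and (B) follows by Markov's inequality.

The sequence $a_n=n\ln^2(n+1)$ is increasing and $\sum_n1/a_n<\infty$. By (5),

$$Z_n=\frac{D_n}{a_n}+\sum_{k>n}\frac1{a_k}$$

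is a non-negative supermartingale. Stopping it when it first exceeds $\lambda$ gives $\Pr(\sup_nZ_n>\lambda)\le\mathbb EZ_1/\lambda$. Thus $Z=\sup_nZ_n$ is almost surely finite. Substituting $D_n\le Za_n$ in (4) proves the almost sure bound, and with it (A). ■

**Remark.** Although it is not needed, Theorem 1 of Sancetta (2013) also follows from (3). For $j\ge2$, the Cauchy–Schwarz inequality gives $(r_{j-1}+d)^2/j\le r_{j-1}^2/(j-1)+d^2$. Dividing (3) by $j$ and summing gives $|f_n-F_J|_W^2\le d^2+(1+\ln J)/J$. For $J\ge2$, this is at most $d^2+4\ln J/J$.

### 4.3 Proof of Theorem 3

Fix a sample path with $Z<\infty$ and a sequence along which $n,J\to\infty$. By Theorem 2, $|F_J-f_P|_W\to0$.

By Helly's selection theorem, every subsequence of the fitted laws has a further subsequence that converges vaguely to a measure $\nu$ of mass at most one. Let $f$ be the Fourier transform of $\nu$, and put $g=f-f_P$. Since $Wg$ is integrable, $h(x)=\langle e_x,g\rangle_W$ is continuous and vanishes at infinity, by the Riemann–Lebesgue lemma. Along this subsequence,

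$$\langle f,g\rangle_W=\int h\,d\nu=\lim\int h\,\hat p_{n,J}\,dx=\lim\langle F_J,g\rangle_W=\langle f_P,g\rangle_W .$$

Thus $|g|_W^2=0$, and $\nu$ is the law of $X_1$. All vague limit points equal this probability law, so the whole sequence converges to it weakly.

At an equicontinuity point $x$, the value of any mixture of the $\kappa_\theta$ is within $\omega_x(\rho)$ of its average over the ball with centre $x$ and radius $\rho$. The boundary of this ball has probability zero. By weak convergence, the average of $\hat p_{n,J}$ over the ball therefore tends to that of $p$. Hence

$$\limsup|\hat p_{n,J}(x)-p(x)|\le2\omega_x(\rho).$$

Let $\rho\to0$. ■

### 4.4 Proof of Theorem 4

The true density will be surrounded by components concentrated on $U$, in such a way that the algorithm always prefers one of them.

*The model.* Let $U\subset(0,1)$ be open and dense, with measure at most $1/2$. A union of short intervals around the rationals will do. Let $\mathcal D$ be the set of characteristic functions of densities that vanish outside $U$.

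The characteristic function of any law on $[0,1]$ is a $|\cdot|_W$-limit of elements of $\mathcal D$. To see this, partition $[0,1]$ into $L$ equal intervals and spread the mass of each uniformly over its intersection with $U$. The characteristic function changes at $t$ by at most $\min\{2,|t|/L\}$, and dominated convergence applies.

Take $\Theta=\{0\}\cup\{1/k:k\ge1\}$. Let $\kappa_0$ be uniform on $[0,1]$, and let $P$ be the point mass at $0$. Let $(x_k)$ be a dense sequence in $[0,1]$. Choose $g_k\in\mathcal D$ within $k^{-2}$ of $(1-1/k)f_P+e_{x_k}/k$, and let $\kappa_{1/k}$ be its density. Then

$$\big|k(g_k-f_P)-(e_{x_k}-f_P)\big|_W\le\frac1k,\qquad|g_k-f_P|_W\le\frac3k. \tag{6}$$

The class $\{f_P,g_1,g_2,\dots\}$ is therefore compact, so the minima in (1) are attained. Condition 1 holds with $N(\epsilon)\le1+3\epsilon^{-1/2}$.

*The algorithm never selects $\theta=0$.* Suppose that $0$ is a minimizer at step $j$. With $z_j$ as in Section 4.1, put $R=z_j-f_P$. Then $|R|_W\le|R-(g_k-f_P)|_W$ for every $k$, so

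$$2\langle R,k(g_k-f_P)\rangle_W\le k|g_k-f_P|_W^2\le\frac9k .$$

The function $h(x)=\langle R,e_x-f_P\rangle_W$ is continuous. Given $x\in[0,1]$, let $k\to\infty$ along a subsequence with $x_k\to x$. The last display and (6) give $h(x)\le0$. Since $\int_0^1h(x)\,dx=\langle R,f_P-f_P\rangle_W=0$, it follows that $h=0$ on $[0,1]$.

Now $z_j$ is the Fourier transform of a signed measure $\zeta$, equal to $j$ times the empirical law minus the sum of $j-1$ absolutely continuous laws. This measure is carried by $[0,1]$ and has total mass one. Hence

$$|R|_W^2=\langle R,z_j-f_P\rangle_W=\int h\,d\zeta=0 .$$

So $\zeta$ is the uniform law. This is impossible, because $\zeta$ has an atom at $X_1$.

Every selected component therefore vanishes outside $U$, and so does $\hat p_{n,J}$. ■

**Remark.** Read literally, the formula in Condition 1 of Sancetta (2013) asks for two fixed members $a,b$ of the class with $\langle f_\theta-a,f_{\theta'}-b\rangle_W\le\epsilon$ for all $\theta,\theta'$. The example can be made to satisfy this as well.

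The uniform laws on the two halves of $[0,1]$ have characteristic functions $f_P-\Delta$ and $f_P+\Delta$, with $\Delta\ne0$. Add to the class $a,b\in\mathcal D$ within $|\Delta|_W/10$ of these two functions, respectively. Delete the finitely many $g_k$ that are farther than $|\Delta|_W/10$ from $f_P$. Each of $f_\theta-a$ and $b-f_{\theta'}$ is then zero or within $|\Delta|_W/5$ of $\Delta$ or $2\Delta$. Hence $\langle f_\theta-a,f_{\theta'}-b\rangle_W\le0$. The proof that $\theta=0$ is never selected is unchanged.

### 4.5 Proof of Corollary 1

By Theorems 2 and 3, it suffices to show that almost every point is an equicontinuity point. In the location model, the derivatives $\kappa_\theta'$ are uniformly bounded, so every point qualifies.

In the scale model, put $q(x)=\langle x,\Sigma^{-1}x\rangle$. For $x\neq0$, and constants $C_1,C_2$ depending only on $K$ and $\Sigma$,

$$|\nabla\kappa_\theta(x)|=C_1|\Sigma^{-1}x|\,\theta^{-K/2-1}e^{-q(x)/(2\theta)}\le C_2|\Sigma^{-1}x|\,q(x)^{-K/2-1}.$$

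The bound is free of $\theta$ and locally bounded away from the origin, so every $x\ne0$ qualifies. ■

## References

[1] Barron, A.R. (1993) Universal Approximation Bounds for Superpositions of a Sigmoidal Function. IEEE Transactions on Information Theory 39, 930-945.

[2] Barron, A.R., A. Cohen, W. Dahmen and R.A. DeVore (2008) Approximation and Learning by Greedy Algorithms. Annals of Statistics 36, 64-94.

[3] Boos, D.D. (1985) A Converse to Scheffé's Theorem. Annals of Statistics 13, 423-427.

[4] Briol, F.-X., A. Barp, A.B. Duncan and M. Girolami (2019) Statistical Inference for Generative Models with Maximum Mean Discrepancy. arXiv:1906.05944.

[5] Chérief-Abdellatif, B.-E. and P. Alquier (2022) Finite Sample Properties of Parametric MMD Estimation: Robustness to Misspecification and Dependence. Bernoulli 28, 181-213.

[6] Jones, L. (1992) A Simple Lemma on Greedy Approximation in Hilbert Space and Convergence Rates for Projection Pursuit Regression and Neural Network Training. Annals of Statistics 20, 608-613.

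[7] Lacoste-Julien, S., F. Lindsten and F. Bach (2015) Sequential Kernel Herding: Frank-Wolfe Optimization for Particle Filtering. Proceedings of AISTATS. arXiv:1501.02056.

[8] Li, J.Q. and A.R. Barron (2000) Mixture Density Estimation. Advances in Neural Information Processing Systems 12, 279-285.

[9] Pronzato, L. (2021) Performance Analysis of Greedy Algorithms for Minimising a Maximum Mean Discrepancy. arXiv:2101.07564.

[10] Robbins, H. and D. Siegmund (1971) A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications. In J.S. Rustagi (ed.), Optimizing Methods in Statistics, 233-257. New York: Academic Press.

[11] Sancetta, A. (2013) A Recursive Algorithm for Mixture of Densities Estimation. IEEE Transactions on Information Theory 59. Numbering follows the version of July 9, 2013.

[12] Simon-Gabriel, C.-J., A. Barp, B. Schölkopf and L. Mackey (2023) Metrizing Weak Convergence with Maximum Mean Discrepancies. Journal of Machine Learning Research 24. arXiv:2006.09268.

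[13] Sweeting, T.J. (1986) On a Converse to Scheffé's Theorem. Annals of Statistics 14, 1252-1256.

[14] Teymur, O., J. Gorham, M. Riabiz and C.J. Oates (2021) Optimal Quantisation of Probability Measures Using Maximum Mean Discrepancy. Proceedings of AISTATS. arXiv:2010.07064.
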